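# A Doubly Exponential Lower Bound for Feature Selection by Iteratively Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Many feature selection methods minimize an $\ell_{2,r}$ loss with an $\ell_{2,1}$ penalty by iteratively reweighted least squares (IRLS). We prove that this algorithm can need doubly exponentially many iterations, even when the problem is convex. On an explicit dataset with $n$ samples, $n$ features and entries in $\{0,\pm1\}$, the objective remains a factor $n^{0.99}$ above its minimum for $2^{2^{n/2}}$ iterations, for every $0<r\le2$. Doubly exponential bounds also hold for basis pursuit under the restricted isometry property and for the Lasso with a nearly orthogonal design. A bound of $\exp(\Omega(n/\log n))$ survives every inverse-polynomially small perturbation of the data, any fixed damping, and small geometrically decreasing smoothing. Hence the smoothed complexity of IRLS is not polynomial. Finally, for sums of $N$ norms, the largest damping step that guarantees a constant-factor approximation in polynomially many iterations is $1/N$, up to logarithmic factors.

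## 1. Introduction

Sparsity regularization is a standard way to select features from high-dimensional data (Tibshirani, 1996; Obozinski et al., 2006). The resulting non-smooth problems are often solved by IRLS, which needs no step size and solves one linear system per iteration (Gorodnitsky & Rao, 1997; Nie et al., 2010). Peng and Fan (2017) unified these methods by reweighting both an $\ell_{2,r}$ loss and an $\ell_{2,p}$ penalty. They analyzed descent and the local order of convergence, and reported low running times. Their analysis leaves open how many iterations are needed to reach a good solution.

Known global rates concern modified algorithms. Beck (2015) obtained a sublinear rate when the weights are smoothed by a fixed amount. With adaptive smoothing and the null space property, Daubechies et al. (2010) proved convergence with a local linear rate, and Kümmerle et al. (2021) proved a global linear rate. Kümmerle et al. (2026) treat the nuclear norm. Ene and Vladu (2019) and Bonifaci (2021) obtained polynomial bounds for redesigned updates.

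The closest work is that of Straszak and Vishnoi (2022). They identified damped IRLS with the discretized Physarum dynamics, analyzed it for very small steps, and singled out the convergence of the unmodified method as an open problem. They also gave an example in which a weight becomes exactly zero and never recovers. That example does not rule out fast convergence when zeros are avoided or the data are perturbed.

We show that neither condition suffices (Table 1). Our examples are chains in which each feature becomes useful only after its predecessor has entered the model. While a feature waits, its weight shrinks, and the time it then needs to recover is roughly the square of the time it waited.

**Table 1: Iteration bounds proved in this paper**

| Setting | Iterations | Result |
|---|---|---|
| Plain IRLS, any $0<r\le2$, data in $\{0,\pm1\}$ | more than $2^{2^{n/2}}$ | Theorem 1 |
| Perturbed data, damping step $h\le 1$ | $\exp(\Omega(hn/\log n))$ | Theorem 2 |
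| Basis pursuit, restricted isometry, sparsity $n$ | more than $2^{2^{n/2}}$ | Theorem 3 |
| A nearly orthogonal Lasso problem | $2^{2^{\Theta(n)}}$ | Theorem 4 |
| Any sum of $N$ norms, $h=\varepsilon^2/(400N)$ | $O(\varepsilon^{-3}N\log N)$ | Theorem 5 |

Tridiagonal chains are classical in lower bounds for first-order methods (Nesterov, 2004). Delays that compound along a chain were used for nonconvex gradient descent by Du et al. (2017), and for softmax policy gradient by Li et al. (2023). Here they occur on convex problems, although every iteration solves a global least squares problem exactly.

## 2. A hard feature selection problem

For $X\in\mathbb R^{m\times n}$, $Y\in\mathbb R^{m\times c}$ and $0<r\le2$, the model of Peng and Fan with $p=1$ is

$$\min_W\ \mathcal J(W)=\|XW-Y\|_{2,r}^r+\lambda\|W\|_{2,1},\tag{1}$$

where $\|A\|_{2,r}^r$ is the sum of the $r$-th powers of the Euclidean row norms. It is convex for $r\ge1$. We denote its minimum by $\mathcal J^*$.

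Our lower bounds need only $c=1$, so we write $w$, $y$ and $e=y-Xw$. Unmarked norms are Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $f=(1,0,\dots,0)^T$.

Let $D\in\mathbb R^{n\times n}$ be the difference matrix,

$$(Dw)_i=w_i-w_{i+1},\qquad (D^Tv)_j=v_j-v_{j-1},\qquad w_{n+1}=v_0=0.$$

Its inverse is the upper triangular matrix of ones. Thus $\|D\|\le2$ and $\|D^{-1}\|\le n$. For fixed $0<\alpha<1$, the *chain problem* is

$$X=D,\qquad y=\mathbf 1,\qquad \lambda=1/\lceil n^{1+\alpha}\rceil.\tag{2}$$

Negating a sample together with its label changes nothing, so the labels can be any two-class pattern. Throughout the lower bounds, $n$ is a sufficiently large multiple of 4.

## 3. The IRLS method and its safeguards

Given sample scales $s_i$ and feature scales $t_j$, one step of IRLS minimizes

$$\sum_i r\,s_i^{r-2}(y-Xw)_i^2+\lambda\sum_j w_j^2/t_j .$$

Define

$$K=\frac1r\operatorname{diag}(s_i^{2-r})+\frac1\lambda X\operatorname{diag}(t_j)X^T,\qquad v=K^{-1}y.$$

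By the normal equations, the minimizer and its residual are

$$w_j^+=t_j(X^Tv)_j/\lambda,\qquad e_i^+=s_i^{2-r}v_i/r.\tag{3}$$

As usual, Eqn. (3) also defines the step when some scales vanish and $K$ is invertible, with $0^0=1$. We call $g_j=|(X^Tv)_j|/\lambda$ the *gain* of feature $j$, so that $|w_j^+|=g_jt_j$.

Algorithm 1 allows two safeguards: a damping step $h$ and smoothing levels $\epsilon_k$. For a coordinate $a$ of $w^k$ or $e^k$, let $\hat a$ be any number in $[\,|a|,\,|a|+\epsilon_k]$. This covers both $\sqrt{a^2+\epsilon_k^2}$ and $\max(|a|,\epsilon_k)$.

> **Algorithm 1. IRLS with optional damping and smoothing**
>
> 1. Input: $X,y,r,\lambda$, a step $0<h\le1$, and levels $\epsilon_k\ge0$.
> 2. Set $w^0=(X^TX+\lambda I)^{-1}X^Ty$ and $(s^0,t^0)=(\hat e^0,\hat w^0)$.
> 3. For $k=0,1,\dots$, compute $(w^{k+1},e^{k+1})$ from $(s^k,t^k)$ by Eqn. (3), and set
> $$(s^{k+1},t^{k+1})=(1-h)(s^k,t^k)+h(\hat e^{k+1},\hat w^{k+1}).$$

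*Plain IRLS* means $h=1$ and $\epsilon_k=0$. This is the algorithm of Peng and Fan for $p=1$, including its initialization.

## 4. Convergence analysis and iteration lower bounds

Let $M_j^k=\max_{l\ge j}t_l^k$. The first lemma shows that gains are polynomially bounded, and that small scales force small gains further along the chain.

**Lemma 1.** *Let $b=(b_1,1,\dots,1)^T$ with $1\le b_1\le2n^3$, and let $n^{-3}\le\lambda\le1$. Suppose that $\|X-D\|$, $\|y-b\|$ and all $\epsilon_k$ are at most $\eta$, where $0\le\eta\le n^{-30}$. Run Algorithm 1 from any $w^0$ with $\|w^0\|_\infty\le n^4$. Then every step is well defined and $\|w^k\|_\infty\le n^{12}$. Moreover, with $G=n^{23}$,*

$$g_l^k\le n^9\quad\text{for all }l,\qquad g_l^k\le G\,(M_j^k+\eta)\quad\text{for }l>j\ge2.\tag{4}$$

*Proof.* If $\|w\|_\infty\le n^{12}$, then

$$(y-Xw)_i=b_i-w_i+w_{i+1}+\xi_i,\qquad|\xi_i|\le\tfrac12n^{13}\eta.\tag{5}$$

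Call $(s,t)$ *admissible* if it has the following properties, where $t_{n+1}=0$:

- (a) $t_j\le n^{12}$ for all $j$.
- (b) Some $\bar w$ satisfies $|\bar w_j|\le t_j$ and $|(y-X\bar w)_i|\le s_i$ for all $i,j$.
- (c) $|s_i-1|\le t_i+t_{i+1}+n^{13}\eta$ for $i\ge2$.

The admissible pairs form a convex set. By Eqn. (5), the pair $(\hat e,\hat w)$ is admissible whenever $\|w\|_\infty\le n^{12}-1$. It therefore suffices to show that a step from an admissible pair is well defined, satisfies Eqn. (4), and has $\|w^+\|_\infty\le n^{12}-1$.

We first bound $K$ from below. Let $P=\{i:s_i\ge1/4\}$ and $F=\{j:t_j\ge1/4\}$, and put

$$Q(u)=\sum_{i\in P}u_i^2+\sum_{j\in F}(u_j-u_{j-1})^2,\qquad u_0=0.$$

Partition $\{1,\dots,n\}$ into maximal intervals $[a,a']$ such that $a+1,\dots,a'\in F$. Unless $a=1\in F$, both $|\bar w_a|$ and $|\bar w_{a'+1}|$ are less than $1/4$. For such an interval of length $\ell$, Eqn. (5) gives

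$$\sum_{i=a}^{a'}(y-X\bar w)_i\ge\tfrac34\ell-\tfrac12\ge\tfrac14\ell,$$

so the interval meets $P$.

Every interval thus contributes to $Q$ all its consecutive differences and at least one term $u_i^2$. If $a=1\in F$, that term is $(u_1-u_0)^2$. Each coordinate in the interval is a signed sum of at most $n$ of the quantities being squared. Applying Cauchy–Schwarz and summing over coordinates gives $\|u\|^2\le n^2Q(u)$. Since $s_i^{2-r}/r\ge1/32$ on $P$ and $\|X-D\|\le\eta$,

$$u^TKu\ge\frac1{32}\Big(\sqrt{Q(u)}-\eta\|u\|\Big)^2\ge\frac{\|u\|^2}{128n^2}.$$

Now $\|y\|\le3n^3$ and $\|X\|\le3$. Hence $\|v\|\le384n^5$ and $g_l\le1152n^8\le n^9$. Also,

$$(w_j^+)^2\le\frac{t_j}\lambda\,v^TKv=\frac{t_j}\lambda\,y^TK^{-1}y\le1152\,n^{23},$$

which gives $\|w^+\|_\infty\le n^{12}-1$.

Finally, fix $j\ge2$ and let $\mu=M_j+n^4\eta$. If $\mu>n^{-10}$, then $g_l\le n^9\le n^{19}\mu$. Otherwise, property (c) and Eqn. (5) give, for every $i\ge j$,

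$$|s_i-1|\le n^9\mu\le1/n,\qquad|e_i^+-1|\le2n^9\mu.$$

Since $v_i=rs_i^{r-2}e_i^+$ and $|s_i^{r-2}-1|\le3|s_i-1|$, we get $|v_i-r|\le16n^9\mu$. The constant $r$ cancels in a difference, so for $l>j$,

$$g_l\le n^3\big(|v_l-v_{l-1}|+\eta\|v\|\big)\le33n^{12}\mu.$$

In both cases $g_l\le n^{19}\mu\le G(M_j+\eta)$. □

Under the same hypotheses, applying Eqn. (5) to the last $n/4$ samples shows that

$$\max_{j\ge3n/4}|w_j^k|\le1/n\quad\Longrightarrow\quad\mathcal J(w^k)\ge n/5.\tag{6}$$

Next we estimate the initial point and the optimum.

**Lemma 2.** *Let $\lambda$ be as in Eqn. (2), and let $\|X-D\|,\|y-\mathbf 1\|\le\eta\le n^{-30}$. The initial point of Algorithm 1 satisfies $\|w^0\|_\infty\le n^4$ and*

$$|w_j^0|\le n^{-200}+n^5\eta\qquad(j\ge n/4).$$

*Moreover, $\mathcal J^*\le0.6\,n^{1-\alpha}$.*

*Proof.* Since $D^T\mathbf 1=f$, the unperturbed initial point is $u=(D^TD+\lambda I)^{-1}f$. It satisfies $\|u\|\le1/\lambda\le n^2$ and

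$$(2+\lambda)u_j=u_{j-1}+u_{j+1}\quad(j\ge2),\qquad u_{n+1}=0.$$

Let $q\in(0,1)$ solve $q+1/q=2+\lambda$, so that $1/q\ge1+\sqrt\lambda$. Backward induction gives $|u_j|\le q|u_{j-1}|$. For $j\ge n/4$ it follows that

$$|u_j|\le n^2\exp\big(-\Omega(n^{(1-\alpha)/2})\big)\le n^{-200}.$$

Subtracting the perturbed and unperturbed normal equations yields

$$\|w^0-u\|\le\lambda^{-1}\big((\sqrt n+3)\eta+5\eta\|u\|\big)\le n^5\eta.$$

For the last claim, $\|X^{-1}\|\le2n$, so $X^{-1}y$ is within distance 1 of $D^{-1}\mathbf 1=(n,n-1,\dots,1)^T$. This vector has zero loss. Hence $\mathcal J^*\le\lambda\big(n(n+1)/2+\sqrt n\big)\le0.6n^{1-\alpha}$. □

The following recurrence squares the delay at each link of the chain.

**Lemma 3.** *Let $\Gamma>1$. Suppose that nonnegative numbers $a_i^k$, for $0\le i\le d$ and $k\ge0$, satisfy*

$$a_i^0\le\Gamma^{-8},\qquad a_i^{k+1}\le\Gamma a_i^k,\qquad a_{i+1}^{k+1}\le\Gamma a_i^ka_{i+1}^k\quad(i<d).$$

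*Then $a_d^k\le1/\Gamma$ for all $k\le2^{2^d}$.*

*Proof.* Put $L_i=4\cdot2^{2^i}$, $k_0=0$ and $k_{i+1}=k_i+L_i$. We prove by induction that

$$a_i^k\le\Gamma^{-1}\quad(k\le k_i),\qquad a_i^{k_i}\le\Gamma^{-L_i}.$$

This holds for $i=0$. If it holds for $i$, the growth bound gives

$$a_i^{k_i+\ell}\le\Gamma^{\ell-L_i}\le\Gamma^{-1}\qquad(0\le\ell<L_i).\tag{7}$$

Therefore $a_{i+1}^k$ is nonincreasing up to time $k_{i+1}$, and

$$a_{i+1}^{k_{i+1}}\le\prod_{\ell=0}^{L_i-1}\Gamma^{1+\ell-L_i}=\Gamma^{-L_i(L_i-1)/2}\le\Gamma^{-L_i^2/4}=\Gamma^{-L_{i+1}}.$$

This completes the induction. The case $i=d$, together with Eqn. (7), proves the lemma. □

**Theorem 1.** *For every $0<r\le2$, plain IRLS on the chain problem satisfies*

$$\mathcal J(w^k)\ge\frac{n^\alpha}3\,\mathcal J^*\qquad\text{and}\qquad\max_{j\ge3n/4}|w_j^k|\le n^{-23}$$

*for all $k\le2^{2^{n/2}}$. The same holds from every initial point with $\|w^0\|_\infty\le n^4$ and $\max_{j\ge n/4}|w_j^0|\le n^{-184}$.*

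*Proof.* For plain IRLS, $t_l^{k+1}=g_l^kt_l^k$. Lemma 1 with $\eta=0$ gives

$$M_j^{k+1}\le GM_j^k,\qquad M_{j+1}^{k+1}\le GM_j^kM_{j+1}^k\qquad(j\ge2).$$

Apply Lemma 3 with $\Gamma=G$, $d=n/2$ and $a_i^k=M^k_{n/4+i}$. We obtain

$$M_{n/4}^0\le n^{-184}\quad\Longrightarrow\quad M_{3n/4}^k\le n^{-23}\ \text{ for all }k\le2^{2^{n/2}}.\tag{8}$$

This implication uses only the hypotheses of Lemma 1 with $\eta=0$. Lemma 2 verifies its premise for the standard initial point. Eqn. (6) and the bound on $\mathcal J^*$ finish the proof. □

The bound thus holds on an open set of initial points. It also defeats the usual stopping rule. The initial point satisfies $\|e^0\|^2+\lambda\|w^0\|^2\le n$, so $\mathcal J(w^0)\le2n$. A rule that stops when the objective decreases by less than $10^{-4}$ therefore stops within $O(n)$ iterations, a factor of at least $n^\alpha/3$ from optimal.

The squaring uses the exact cancellation in $D^T\mathbf 1$. An exponential delay needs no such cancellation.

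**Theorem 2.** *Let $0<r\le2$, $0<h\le1$ and $0<\gamma\le h/2$, and let $\lambda$ be as in Eqn. (2). Suppose that*

$$\|X-D\|\le n^{-30},\qquad\|y-\mathbf 1\|\le n^{-30},\qquad\epsilon_k\le n^{-30}e^{-\gamma k}.$$

*Then Algorithm 1 satisfies $\mathcal J(w^k)\ge(n^\alpha/3)\mathcal J^*$ for all $k\le\exp\big(\gamma n/(50\ln n)\big)$.*

*Proof.* Put $\eta=n^{-30}$, $\theta=1/(8G)$ and

$$a_i^k=\max\{M^k_{n/4+i},\ 4\eta e^{-\gamma k}\}.$$

Lemma 2 gives $a_i^0\le\theta$. Since $\epsilon_{k+1}\le a_i^k/4$, the update satisfies

$$t_l^{k+1}\le(1-h+hg_l^k+h/4)\,a_i^k\qquad(l\ge n/4+i).$$

By Eqn. (4), we always have $a_i^{k+1}\le Ga_i^k$. If $a_i^k\le\theta$, then $g_l^k\le1/4$ for $l>n/4+i$. Since $1-h/2\le e^{-\gamma}$, in that case $a_{i+1}^{k+1}\le e^{-\gamma}a_{i+1}^k$.

Let $T_i=(1+\gamma/\ln G)^i$. We claim that $a_i^k\le\theta$ for all $k<T_i$. This is true for $i=0$. If it is true for $i$, then $a_{i+1}$ contracts in each of the first $k'=\lceil T_i\rceil$ steps. Afterwards,

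$$a_{i+1}^k\le\theta e^{-\gamma k'}G^{k-k'}\le\theta\qquad\text{for }k'\le k\le k'(1+\gamma/\ln G),$$

which proves the claim for $i+1$.

Hence $|w_j^{k+1}|\le n^9\theta\le1/n$ for $j\ge3n/4$ and $k<T_{n/2}$, and the same bound holds for $w^0$. Since $T_{n/2}\ge\exp(\gamma n/(50\ln n))$, Eqn. (6) and Lemma 2 give the result. □

Adding independent Gaussian noise of standard deviation $n^{-32}$ to every entry of $D$ and $\mathbf 1$ preserves the hypotheses with probability tending to one. So plain IRLS does not have polynomial smoothed complexity in the sense of Spielman and Teng (2004), even for constant-factor approximation.

## 5. Computational cost in favorable settings

### 5.1 Sparse recovery under restricted isometry

Basis pursuit minimizes $\|z\|_1$ subject to $Az=Az^*$. Plain IRLS starts at the feasible point of least Euclidean norm. It then repeatedly minimizes $\sum_i z_i^2/|z_i^k|$ over the feasible set.

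**Theorem 3.** *There are a matrix $A$ with $n(n^3+1)$ columns and an $n$-sparse vector $z^*$, with nonzero entries in $[1,2n^3]$, such that*

$$(1-2/n)\|z\|^2\le\|Az\|^2\le\|z\|^2\qquad\text{for every }2n\text{-sparse }z,$$

*while plain IRLS satisfies $\|z^k\|_1\ge(n/6)\|z^*\|_1$ for all $k\le2^{2^{n/2}}$. Throughout these iterations, $|z_j^k|\le n^{-23}$ on at least a quarter of the support of $z^*$.*

*Proof.* Let $R=n^3$, $\zeta=n^{-200}$ and $b=\mathbf 1+(R+\zeta)f$. Choose $A$ with orthonormal rows and kernel

$$\mathcal N=\{(u,-Du,\dots,-Du):u\in\mathbb R^n\},$$

where $-Du$ is repeated $R$ times. Put $z^*=(D^{-1}b,0,\dots,0)$. Its nonzero entries are $R+\zeta+n,\ n-1,\dots,1$, so $\|z^*\|_1\le1.2R$.

For $\nu\in\mathcal N$ and any set $S$ of at most $2n$ coordinates,

$$\|\nu_S\|^2\le\|u\|^2+2n\|Du\|^2\le(n^2+2n)\|Du\|^2\le(2/n)\|\nu\|^2.$$

Thus the projection of a $2n$-sparse vector $z$ onto $\mathcal N$ has squared norm at most $(2/n)\|z\|^2$. This proves the isometry bounds.

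The feasible points are $(w,b-Dw,\dots,b-Dw)$. In terms of $w$, both the initialization and the iteration are plain IRLS with $X=D$, $y=b$, $r=1$ and $\lambda=1/R$. Also $\|z\|_1=R\,\mathcal J(w)$. Since $Df=f$ and $D^T\mathbf 1=f$,

$$w^0=Rf+\zeta(D^TD+\lambda I)^{-1}D^Tf.$$

The second term has norm at most $2\zeta R\le n^{-184}$. Eqns. (8) and (6) apply and give both conclusions. □

### 5.2 Nearly orthogonal features

In the next example no weight ever vanishes, and we can prove both convergence and a doubly exponential upper bound. Fix $0<\rho\le1/2$, let $n$ be large in terms of $\rho$, and consider the Lasso problem

$$(Xw)_i=w_i-\rho w_{i+1},\qquad y_i=100\rho^{\,i-n},\qquad r=\lambda=2.\tag{9}$$

All singular values of $X$ lie in $[1-\rho,1+\rho]$. For fixed $\rho$, proximal gradient descent reaches error 1 in $O(n)$ iterations.

**Theorem 4.** *Let $w^*$ be the minimizer of problem (9), and let $d=\lfloor n/(20\ln(1/\rho))\rfloor$. All iterates of plain IRLS are strictly positive, and*

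$$\|w^k-w^*\|_\infty\ge95\quad\text{for }k\le2^{2^d},$$

$$\|w^{k+1}-w^*\|_\infty\le\tfrac14\|w^k-w^*\|_\infty\quad\text{for }k\ge(10n)^{2^n}.$$

*Proof.* The matrix $H=X^TX$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2)$ and off-diagonal entries $-\rho$. Its inverse $X^{-1}X^{-T}$ is nonnegative and has row sums at most $(1-\rho)^{-2}\le4$. Also $X^Ty=y_1f$ and $H^{-1}y_1f=X^{-1}y\ge y$. The same facts hold for every leading block $H_j$, with $y$ truncated to $j$ coordinates.

The vector $H^{-1}(y_1f-\mathbf 1)$ has all entries at least 96 and satisfies the optimality condition. It therefore equals $w^*$.

With $T=\operatorname{diag}(t)$, a step solves $(H+T^{-1})w^+=y_1f$. The initialization is the case $t=\frac12\mathbf 1$. The matrix $H+T^{-1}$ is irreducible and positive definite with nonpositive off-diagonal entries. Hence its inverse is positive and is entrywise at most $H^{-1}$. In particular $w^+>0$.

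For $j\ge2$, the equations read $(1+\rho^2+1/t_j)w_j^+=\rho w_{j-1}^++\rho w_{j+1}^+$. Positivity and backward induction give

$$\frac\rho3\,w_{j-1}^+\min(1,t_j)\le w_j^+\le\frac{\rho\,w_{j-1}^+}{1+1/t_j}.\tag{10}$$

The first equation gives $y_1/(1+1/t_1)\le w_1^+\le2y_1$. Consequently,

$$w_j^k\le2y_j,\qquad6^{-j}y_j\le w_j^0\le2\cdot3^{1-j}y_j.$$

*Lower bound.* Put $\Gamma=200\rho^{-d-1}$, so that $w_j^k\le\Gamma$ for $j\ge n-d-1$. Eqn. (10) implies $w_j^{k+1}\le w_{j-1}^{k+1}w_j^k$. Hence $a_i^k=w_{n-d+i}^k$ satisfies both recurrences of Lemma 3. Our choice of $d$ gives $\Gamma^9\le3^{n-d-1}$, so $a_i^0\le\Gamma^{-8}$. Therefore $w_n^k\le1$ for $k\le2^{2^d}$, whereas $w_n^*\ge96$.

*Upper bound.* Say that the first $j$ features have *arrived* if $t_l\ge y_l/6$ for all $l\le j$. In that case $w_l^+/t_l\le12$, and the first $j$ equations give $H_jw_{1:j}^+\ge y_1f-12\cdot\mathbf 1$. Thus $w_l^+\ge y_l-48\ge y_l/2$ for $l\le j$. So arrival is permanent, and Eqn. (10) yields

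$$w_{j+1}^+\ge(y_{j+1}/6)\min(1,t_{j+1}).\tag{11}$$

Suppose that the first $j$ features arrive by an integer time $U\ge2n$, and that $w_j^k\ge e^{-U}$ for all $k$. This holds for $j=1$ with $U=2n$. Since $\rho/3\ge e^{-U}$ and $w_{j+1}^0\ge e^{-U}$, Eqn. (10) gives

$$w_{j+1}^k\ge e^{-U-2Uk}\ge e^{-3U^2}\qquad(k\le U).$$

After time $U$, Eqn. (11) multiplies this coordinate by at least 16 per step until it reaches 1. It arrives one step later. The supposition therefore holds for $j+1$, with $5U^2$ in place of $U$. All features thus arrive by time $(10n)^{2^n}$.

From then on $1/t_j\le0.06$ for all $j$. The identity

$$(H+T^{-1})(w^+-w^*)=T^{-1}(t-w^*)$$

shows that the error contracts by a factor of at most $4\cdot0.06<1/4$. □

### 5.3 The damping threshold

We now take $r=1$ and allow arbitrary $X$, $Y\ne0$, $\lambda$ and $c$. Let $Z$ stack $Y-XW$ and $\lambda W$. It has $N=m+n$ rows $z_i$, and problem (1) minimizes $\sum_i\|z_i\|$ over an affine space. With $\tau=(s,\lambda t)$, damped IRLS without smoothing is

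$$Z^{k+1}=\arg\min_Z\sum_i\|z_i\|^2/\tau_i^k,\qquad\tau_i^{k+1}=(1-h)\tau_i^k+h\|z_i^{k+1}\|.\tag{12}$$

Assume that $\tau^0>0$ and that $\tau_i^0\ge\|z_i^0\|$ for some feasible $Z^0$. Define

$$\kappa=\frac{\sum_i\tau_i^0}{\min\{\mathcal J^*,\ \min_i\tau_i^0\}}.$$

If $Z^0$ has least Frobenius norm and $\tau_i^0=\|Z^0\|_F$ for all $i$, then $\kappa=N$.

The bound of Straszak and Vishnoi (2022) requires a step that shrinks with the largest subdeterminant of the constraint matrix. We use their logarithmic potential, which goes back to work on Physarum dynamics (Becchetti et al., 2013), and add a small uniform term. This removes the dependence on the matrix.

**Theorem 5.** *If $0<\varepsilon\le1$ and $0<h\le\varepsilon^2/(400N)$, then $\mathcal J(W^k)\le(1+\varepsilon)\mathcal J^*$ for all $k>11\ln\kappa/(h\varepsilon)$.*

*Proof.* Rescale so that $\mathcal J^*=1$. For one step, put

$$g_i=\|z_i^+\|/\tau_i,\qquad V=\sum_i\tau_i,\qquad E=\sum_i\tau_ig_i^2.$$

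By Eqn. (12), some convex combination $\bar Z$ of the iterates satisfies $\|\bar z_i\|\le\tau_i$ for all $i$. Hence $V\ge1$ and $E\le V$. Cauchy–Schwarz gives $\mathcal J(W^+)\le\sqrt{EV}\le V$, and therefore

$$\ln(V^+/V)\le h\big(\sqrt{E/V}-1\big)\le-\frac h2(1-E/V)\le0.\tag{13}$$

Let $Z^*$ be optimal. The normal equations give

$$E=\sum_i\langle z_i^+,z_i^*\rangle/\tau_i\le\sum_ig_i\|z_i^*\|.\tag{14}$$

Set $\delta=\varepsilon/10$ and $\pi_i=\|z_i^*\|+\delta/N$, and define

$$\Phi=\sum_i\pi_i\ln\tau_i-2(1+\varepsilon)\ln V.$$

We have $\tau_i^+/\tau_i\ge(1-h)(1+hg_i)$ and $-(1+\delta)\ln(1-h)\le(1+3\delta)h$. While $V>1+\varepsilon$, Eqn. (13) thus yields

$$\Phi^+-\Phi\ge\sum_i\pi_i\ln(1+hg_i)+h\max(0,1+\varepsilon-E)-(1+3\delta)h.$$

If some $hg_i>\delta$, the sum is at least $\delta^2/(2N)\ge2h$. Otherwise it is at least $(1-\delta)hE$ by Eqn. (14), and the first two terms total at least $(1-\delta)(1+\varepsilon)h$. In both cases $\Phi^+-\Phi\ge h\varepsilon/2$.

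Since $\tau_i^k\le V^0$ and $V^k\ge1$, the total increase of $\Phi$ is at most $5.1\ln\kappa$. Hence at most $10.2\ln\kappa/(h\varepsilon)$ steps begin with $V>1+\varepsilon$. The result follows because $V$ is nonincreasing and $\mathcal J(W^+)\le V$. □

For the converse, apply Theorem 2 to the chain problem with $r=1$ and $\gamma=h/2$. Add $n^{-30}$ to the initial scales and use no smoothing afterwards. This is iteration (12) with $N=2n$ and $\kappa=N^{O(1)}$. Consequently, over starts with polynomially bounded $\kappa$, the step $h=1/(400N)$ always gives a 2-approximation in $O(N\log N)$ iterations. Every step $h=\omega(\log^2N/N)$ needs superpolynomially many iterations on some input.

## 6. Discussions and Conclusion

Plain IRLS has no polynomial, or even singly exponential, iteration bound for convex feature selection. Restricted isometry and near-orthogonality do not provide one. Theorem 4 also shows how little a local convergence rate says about total cost: the error eventually falls by a factor of four per step, but only after a doubly exponential wait.

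The lower bounds are stated in exact arithmetic and rely on scales that become very small. They do not apply to a fixed positive smoothing level or to the adaptive smoothing of Kümmerle et al. (2021). They show that such safeguards are needed for efficiency even when no division by zero occurs, and that fixed damping is not a substitute.

Our doubly exponential upper bound covers only the family (9). Whether other instances are slower still remains open, as does the $\log^2N$ gap in the damping threshold.
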